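# Worst-case optimality of comparison-based algorithms: a proof by one explicit increasing transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelly, Ruette and Teytaud proved that if a space of fitness functions is stable by increasing transformations, then any worst-case precision reached by a deterministic algorithm can also be reached with comparisons only. Their proof assigns artificial values to the visited points by a recursion with four cases. It then needs these values to be correctly ordered, and interpolates them by an increasing function. We replace these three steps by one formula, which gives the increasing function directly. The theorem is obtained in full generality, ties included, without any auxiliary result. We also recover its two corollaries, and remove an assumption from the one on convergence rates.

## 1 Introduction

Many optimization methods use the ranking of the visited points and discard their fitness values. This has a cost: lower bounds for such methods are proved in [9]. It also has a benefit, as the behavior on a fitness $f$ is the same as on $g\circ f$ for any increasing $g$. The main theorem of Gelly, Ruette and Teytaud ([5, theorem 1]; see also the journal version [6]) states that in the worst case over $g$, discarding the values costs no additional fitness evaluation. This paper gives a simpler proof of that theorem.

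The proof in [5] has four steps:

- (i) Each new fitness value $z_i$ receives a label $y_i$, computed from the earlier labels. The rule depends on whether $z_i$ is a repeated value, a new maximum, a new minimum, or lies between two neighbors.
- (ii) The labels are ordered like the values. This is an induction through the four cases.
- (iii) The finite map $z_i\mapsto y_i$ therefore extends to an increasing function $g$ on $\mathbb R$. This is an interpolation argument.
- (iv) The given algorithm, when it is fed with the labels, behaves as it does on $g\circ f$.

The verifications in (ii) and (iii) are elementary and are left to the reader in [5]. Doerr and Winzen ([3, section 3]) use the same scheme, again with four cases, for ranking-based black-box complexity; they also discuss an earlier informal argument from [4]. Other reductions to comparisons treat different models with heavier tools: Ramsey's theorem for decision trees ([8]), and specially designed input distributions for randomized online algorithms ([7]).

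We keep step (iv), which is due to [5], and remove steps (i)–(iii) by writing $g$ first. It is a composition of signed exponentials, and the labels are simply its values. We never sort the values, locate neighbors, compare two labels or interpolate, and ties need no separate treatment.

The ingredients have classical relatives. Coding a position in an order by a string of signs, where stopping lies between $-$ and $+$, is the principle of Conway's sign expansions ([2]). Iterated exponentials are used to code real numbers in [1]. To our knowledge, the transformation below and its use for this theorem are new.

Section 2.1 contains the whole proof, and section 2.2 derives the corollaries.

## 2 Robustness of comparison-based methods

**Notations:** Increasing means strictly increasing. $G$ is the set of increasing functions $\mathbb R\to\mathbb R$, continuous or not, as in [5]. $G^\infty$ is the subset of those that are $C^\infty$. The function $\operatorname{sign}$ takes its values in $\{-1,0,1\}$, with $\operatorname{sign}(0)=0$. An empty composition is the identity.

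A deterministic algorithm on a domain $D$ is a map $Opt$ that sends each finite history to a pair, consisting of the next point to be evaluated and an estimate of the optimum. Its *run* on $f:D\to\mathbb R$ is the sequence defined by

$$(x_{n+1},x'_{n+1})=Opt\big(x_1,f(x_1),\dots,x_n,f(x_n)\big),\qquad n\ge 0 .$$

The algorithm is *comparison-based* if $Opt(x_1,z_1,\dots,x_n,z_n)$ depends on $z_1,\dots,z_n$ only through the numbers $\operatorname{sign}(z_i-z_j)$.

### 2.1 Optimality for a given number of iterates

**Theorem 1** ([5]). *Let $F$ be a set of functions $D\to\mathbb R$, each with a unique global minimizer, such that $g\circ f\in F$ whenever $f\in F$ and $g\in G$. Let $Opt$ be a deterministic algorithm, and let $N$ and $\epsilon$ be such that its run on every $f\in F$ satisfies*

$$\|x'_N-\arg\min f\|\le\epsilon. \tag{1}$$

*Then some deterministic comparison-based algorithm $Opt'$ also satisfies (1) on every $f\in F$.*

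**Proof:** For $s\in\{-1,0,1\}$, put $\varphi_s(u)=s\,e^{su}$. For a list of real numbers $z=(z_1,\dots,z_n)$, define

$$g_z(t)=\varphi_{\operatorname{sign}(t-z_1)}\circ\cdots\circ\varphi_{\operatorname{sign}(t-z_n)}(t). \tag{2}$$

If $h\in G$ and $a\in\mathbb R$, then $t\mapsto\varphi_{\operatorname{sign}(t-a)}(h(t))$ is in $G$: it is negative and increasing for $t<a$, zero at $a$, and positive and increasing for $t>a$. Applying this $n$ times, starting from the identity, gives $g_z\in G$.

At $t=z_i$, the $i$-th map in (2) is $\varphi_0\equiv 0$, which erases everything to its right:

$$g_z(z_i)=\varphi_{\operatorname{sign}(z_i-z_1)}\circ\cdots\circ\varphi_{\operatorname{sign}(z_i-z_{i-1})}(0). \tag{3}$$

So $g_z(z_i)$ depends only on comparisons, and it does not change when further values are appended to $z$. By the first property, the algorithm

$$Opt'(x_1,z_1,\dots,x_n,z_n)=Opt\big(x_1,g_z(z_1),\dots,x_n,g_z(z_n)\big),\qquad n\ge0,$$

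is comparison-based. Let $(x_n,x'_n)_{n\ge1}$ be its run on $f\in F$, and let $g=g_{(f(x_1),\dots,f(x_N))}$. By the second property,

$$(x_{n+1},x'_{n+1})=Opt\big(x_1,g(f(x_1)),\dots,x_n,g(f(x_n))\big)\qquad\text{for }0\le n<N. \tag{4}$$

This is the recurrence that defines the run of $Opt$ on $g\circ f$. As $g\circ f$ belongs to $F$ and has the same minimizer as $f$, the assumption on $Opt$ gives $\|x'_N-\arg\min f\|\le\epsilon$. $\square$

**Example:** For $z=(5,2,3,2)$, equation (3) gives the labels $0,\,-1,\,-1/e,\,-1$.

### 2.2 Smooth transformations and convergence rates

The function (2) has jumps, which theorem 1 allows. If $F$ is only assumed to be stable by smooth transformations, an interpolation is added, as in [5].

**Corollary 1: smooth transformations.** *Theorem 1 remains true, with the same $Opt'$, when $G$ is replaced by $G^\infty$.*

**Proof:** Equation (4) involves $g$ only at the values $f(x_1),\dots,f(x_N)$. Let $a_1<\dots<a_m$ be the distinct ones. It suffices to find $h\in G^\infty$ that agrees with $g$ at these points.

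Choose $c>0$ so small that $\delta_k=g(a_{k+1})-g(a_k)-c\,(a_{k+1}-a_k)$ is nonnegative for all $1\le k<m$. Let $\theta$ be a nondecreasing $C^\infty$ function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then

$$h(t)=g(a_1)+c\,(t-a_1)+\sum_{k=1}^{m-1}\delta_k\,\theta\!\left(\frac{t-a_k}{a_{k+1}-a_k}\right)$$

is $C^\infty$ and satisfies $h'\ge c$. At $t=a_j$ the sum telescopes, so that $h(a_j)=g(a_j)$. $\square$

**Corollary 2: convergence rates.** *Let $F$ be a set of functions, each with a unique global minimizer, that is stable by composition with $G^\infty$. Suppose that the run of $Opt$ on every $f\in F$ satisfies $\|x'_N-\arg\min f\|\le\epsilon_N$ for all $N$. Then a single comparison-based algorithm satisfies all these bounds.*

**Proof:** $Opt'$ does not depend on $N$ or on $\epsilon$. Apply corollary 1 for each $N$. $\square$

**Remark 1:** The corresponding corollary in [5] assumes stability by all continuous increasing functions, and also that $f(x_n)\to\inf f$. Its proof builds one transformation for the whole infinite run, as a uniform limit of interpolations. The limit and the convergence assumption are both unnecessary: each bound $\epsilon_N$ holds on all of $F$, so the transformation may change with $N$. This observation also applies to the labels of [5].

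**Remark 2:** The exponentials give the shortest proof, but the labels can be made small dyadic numbers. In (2), replace the innermost argument $t$ by $\tanh t$, and use the maps $\varphi_s(u)=(s+s^2u)/2$ from $(-1,1)$ to itself. Again $\varphi_{-1}$ is negative and increasing, $\varphi_0$ is zero, and $\varphi_1$ is positive and increasing. The same proof therefore applies, with functions taking values in $(-1,1)$, and (3) becomes

$$g_z(z_i)=\sum_{j<\tau_i}2^{-j}\operatorname{sign}(z_i-z_j),\qquad \tau_i=\min\{j: z_j=z_i\}.$$

This is the classical series used for embedding a countable order in $\mathbb R$, stopped at its first zero term.

## 3 Conclusion

The worst-case optimality of comparison-based algorithms follows from two properties of the function (2):

- it is increasing, so it preserves the space of fitness functions and their minimizers;
- its value at an observed fitness is determined by comparisons with the earlier ones, so a comparison-based algorithm can compute it during the run.

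The same algorithm $Opt'$ handles smooth transformations and all numbers of iterates at once. Like theorem 1 of [5], the result concerns deterministic algorithms. For a randomized algorithm, $g$ would depend on the random seed, so the argument does not transfer bounds that hold only in expectation for each fixed fitness; see [3, 7] for this distinction.
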